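# A Short Proof of a Reverse Pinsker Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For probability measures $P,Q$ on a finite set with $Q$ strictly positive, Sason (2015) bounded the relative entropy from above in terms of the total variation distance, the least mass of $Q$, and the least value of $P/Q$. His proof combines a refined Jensen inequality, Pinsker's inequality, and a bound on the $\chi^2$-divergence. This note proves the same result, in a stronger form, by estimating the remainder in Taylor's formula. The proof quotes no information inequality. The same estimates yield Sason's bound for general probability measures with a bounded likelihood ratio. Together with the monotonicity of the Rényi divergence in its order, they also yield his Rényi bounds for strictly positive measures on a finite set.

## I. Introduction

Let $P\ll Q$ be probability measures on a measurable space $(\mathcal A,\mathcal F)$. Their relative entropy and total variation distance are

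$$
D(P\|Q)=\int_{\mathcal A}\ln\frac{dP}{dQ}\,dP,
\qquad
|P-Q|=\int_{\mathcal A}\Bigl|\frac{dP}{dQ}-1\Bigr|\,dQ=2\sup_{A\in\mathcal F}|P(A)-Q(A)|.
$$

Natural logarithms are used throughout, with $0\ln0=0$. Multiplying a bound by $\log e$ converts it to any other base.

Pinsker's inequality reads $D(P\|Q)\ge\frac12|P-Q|^2$. A bound in the opposite direction requires more information about the two measures. Suppose that $\mathcal A$ is finite and $Q$ is strictly positive, and put

$$
Q_{\min}\triangleq\min_{a\in\mathcal A}Q(a),
\qquad
\beta_2\triangleq\min_{a\in\mathcal A}\frac{P(a)}{Q(a)}\in[0,1].
\tag{1}
$$

In this setting, Csiszár and Talata [1] obtained $D(P\|Q)\le|P-Q|^2/Q_{\min}$. Sason [2, Theorem 3] improved this to

$$
D(P\|Q)\le\ln\Bigl(1+\frac{|P-Q|^2}{2Q_{\min}}\Bigr)-\frac{\beta_2}{2}\,|P-Q|^2.
\tag{2}
$$

Inequality (2) is the subject of this note. It underlies the Rényi bounds and the application to typical sequences in [2], and it is the main result of the conference paper by Sason and Verdú [3].

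The proofs of (2) in [2] and [3] follow the same route, and I know of no other. They rest on three separate results:

$$
\begin{gathered}
D(P\|Q)+\beta_2D(Q\|P)\le\ln\bigl(1+\chi^2(P,Q)\bigr),\\
D(Q\|P)\ge\tfrac12|P-Q|^2,
\qquad
\chi^2(P,Q)\le\frac{|P-Q|^2}{2Q_{\min}},
\end{gathered}
\tag{3}
$$

where $\chi^2(P,Q)=\sum_aP(a)^2/Q(a)-1$. The first is derived in the appendix of [2] from a proposition on $f$-divergences, which in turn relies on Dragomir's refinement of Jensen's inequality [4].

The proof given here uses none of these results. It writes $D(P\|Q)$ as an integral and applies a one-line bound on each side of the integrand. The integral formula is known: see Audenaert [5], Melbourne, Madiman and Salapaka [6], and Nishiyama and Sason [7, Corollary 2]. Pinsker's inequality is deduced from it in [7, Proposition 1]. The upper bound on the integrand is a variant of one used by Audenaert and Eisert [8, proof of Proposition 1]. The contribution of this note is the observation that these two bounds combine, through an exact cancellation, to give (2).

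Section II contains the proof and compares it with earlier work. Sections III and IV use the same estimates to recover the other two reverse Pinsker inequalities of [2], for general probability measures and for Rényi divergences.

## II. Probability Measures on a Finite Set

### A. Main Result and Proof

**Theorem 1.** Let $P$ and $Q$ be probability measures on a finite set $\mathcal A$, with $Q$ strictly positive. With the notation in (1), let $\lambda\triangleq\frac12|P-Q|+(1-\beta_2)Q_{\min}$. Then

$$
\begin{aligned}
D(P\|Q)+\frac{\beta_2}{2}|P-Q|^2
&\le\lambda\ln\Bigl(1+\frac{|P-Q|}{2Q_{\min}}\Bigr)\\
&\le\ln\Bigl(1+\frac{\min\{|P-Q|,\,|P-Q|^2\}}{2Q_{\min}}\Bigr).
\end{aligned}
\tag{4}
$$

In particular, (2) holds.

*Proof.* Assume that $P\ne Q$, since otherwise all terms vanish. Let $Y\sim Q$, and write

$$
U\triangleq\frac{P(Y)}{Q(Y)}-1,\qquad
\delta\triangleq\frac{|P-Q|}{2},\qquad
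s\triangleq1-\beta_2,\qquad
t\triangleq\frac{\delta}{Q_{\min}}.
$$

Since $\mathbb E[U]=0$ and $\mathbb E|U|=2\delta$, the positive and negative parts $U^+,U^-$ both have mean $\delta$. Since $|P(a)-Q(a)|\le\delta$ for every $a$, we have $-t\le-s\le U\le t$. The set $\{P<Q\}$ omits at least one point, so $\delta\le Q(\{P<Q\})\le1-Q_{\min}$. Hence

$$
\lambda=\delta+sQ_{\min}\le\min\{1,2\delta\}.
\tag{5}
$$

Taylor's formula for the function $r\mapsto(1+ru)\ln(1+ru)$ gives

$$
(1+u)\ln(1+u)=u+\int_0^1\frac{(1-r)\,u^2}{1+ru}\,dr,\qquad u>-1,
$$

and at $u=-1$ both sides are zero. Setting $u=U$ and taking expectations yields

$$
D(P\|Q)=\int_0^1(1-r)J(r)\,dr,
\qquad
J(r)\triangleq\mathbb E\Bigl[\frac{U^2}{1+rU}\Bigr].
\tag{6}
$$

For $0\le r<1$,

$$
4\delta^2\le J(r)\le\delta\Bigl(\frac{t}{1+rt}+\frac{s}{1-rs}\Bigr)=\frac{\delta(s+t)}{(1+rt)(1-rs)}.
\tag{7}
$$

The lower bound is the Cauchy–Schwarz inequality $(\mathbb E|U|)^2\le J(r)\,\mathbb E[1+rU]=J(r)$. The upper bound is the expectation of

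$$
\frac{U^2}{1+rU}\le\frac{t}{1+rt}\,U^++\frac{s}{1-rs}\,U^-,
$$

which holds because $u\mapsto u/(1+ru)$ is increasing on $[-s,t]$. Therefore

$$
\begin{aligned}
D(P\|Q)+2\beta_2\delta^2
&\overset{\text{(a)}}{=}\int_0^1\bigl[(1-r)J(r)+4\delta^2\beta_2r\bigr]\,dr\\
&\overset{\text{(b)}}{\le}\int_0^1(1-rs)J(r)\,dr\\
&\overset{\text{(c)}}{\le}\int_0^1\frac{\delta(s+t)}{1+rt}\,dr
=\lambda\ln(1+t)\\
&\overset{\text{(d)}}{\le}\ln(1+\lambda t).
\end{aligned}
$$

Here (a) is (6). Step (b) uses the lower bound in (7) and $1-r+\beta_2r=1-rs$. Step (c) uses the upper bound in (7). Step (d) holds because the logarithm is concave and $0\le\lambda\le1$. Inserting (5) into the last expression gives (4). $\blacksquare$

### B. Discussion

*Remark 1.* The proof accounts for the form of the correction term in (2). Adding $\frac{\beta_2}{2}|P-Q|^2$ to the relative entropy raises the weight in (6) from $1-r$ to at most $1-rs$. This weight cancels the factor $1-rs$ in the denominator of (7), and what remains integrates to a single logarithm. The role of Pinsker's inequality in (3) passes to one application of Cauchy–Schwarz. The refined Jensen inequality, the proposition on $f$-divergences, and the dual divergence $D(Q\|P)$ are not needed. Zeros of $P$, which make $D(Q\|P)$ infinite, require no separate argument.

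*Remark 2.* The earlier route can also be shortened, by specializing the argument behind Dragomir's inequality. Suppose that $\beta_2>0$. Place the weight $P(a)-\beta_2Q(a)\ge0$ at the point $P(a)/Q(a)$ for each $a$, and the weight $\beta_2$ at the point $1$. This is a probability measure with mean $1+\chi^2(P,Q)$, so Jensen's inequality for the logarithm gives the first line of (3). That route still needs Pinsker's inequality and the bound on $\chi^2(P,Q)$, and it ends at (2) rather than (4).

*Remark 3.* No optimality is claimed for (4). Sharp bounds in terms of $|P-Q|$ and the least masses of the two measures are given in [8]. The sharp bound in terms of $|P-Q|$ and the extreme values of $P/Q$ is recalled in Remark 4.

### C. Example: A Rare Symbol

Fix $\delta\in(0,1)$, and let

$$
Q=(q,\,1-q),\qquad P=(q+\delta,\,1-q-\delta),\qquad 0<q\le\min\{\tfrac12,1-\delta\}.
$$

Here $\lambda=\delta/(1-q)$. As $q\to0$, both $D(P\|Q)$ and its upper bound from the first line of (4) are asymptotic to $\delta\ln\frac1q$. The bound (2) is asymptotic to $\ln\frac1q$, and so is $\ln(1+\chi^2(P,Q))$. The passage through the $\chi^2$-divergence thus costs a factor of $1/\delta$ in this example.

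## III. General Probability Measures

The derivations of (6) and (7) do not use the finiteness of $\mathcal A$. They apply to $U=\frac{dP}{dQ}(Y)-1$ whenever $-s\le U\le t$ almost surely, with $s\in[0,1]$ and $t\in(0,\infty)$. The interchange of integration and expectation in (6) is valid because the integrand is non-negative. This gives [2, Theorem 1], which refines an inequality of Verdú [9, Theorem 7].

**Theorem 2.** Let $P\ll Q$ be probability measures such that $\beta_2\le\frac{dP}{dQ}\le\beta_1^{-1}$ holds $Q$-almost surely, for constants $\beta_1\in(0,1)$ and $\beta_2\in[0,1]$. Then

$$
D(P\|Q)\le\frac12\Bigl(\frac{\ln(1/\beta_1)}{1-\beta_1}-\beta_2\Bigr)|P-Q|.
\tag{8}
$$

The endpoint values allowed in [2] are trivial: the coefficient in (8) is infinite if $\beta_1=0$, and $P=Q$ if $\beta_1=1$.

*Proof.* Take $s=1-\beta_2$, $t=\beta_1^{-1}-1$ and $\delta=\frac12|P-Q|$. From (7) and $1-r\le1-rs$,

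$$
(1-r)J(r)\le\delta\Bigl(\frac{(1-r)t}{1+rt}+s\Bigr)=\delta\Bigl(\frac{1+t}{1+rt}-\beta_2\Bigr).
$$

By (6), integration over $r$ gives (8). $\blacksquare$

*Remark 4.* If the step $1-r\le1-rs$ is omitted, the same integration gives the bound of Sason and Verdú [10, Theorem 23], which Binette [11] showed to be optimal. Their proofs are already very short. Theorem 2 is included to show that the general and finite-set inequalities of [2] follow from the same estimate.

## IV. Extension to Rényi Divergences

For strictly positive $P,Q$ on a finite set, let

$$
D_\alpha(P\|Q)\triangleq\frac1{\alpha-1}\ln\sum_{a\in\mathcal A}P(a)^\alpha Q(a)^{1-\alpha},
\qquad\alpha\in(0,1)\cup(1,\infty).
$$

The limiting values are $D_0=0$, $D_1=D$ and $D_\infty=\ln\max_aP(a)/Q(a)$. One standard fact is used below: $D_\alpha(P\|Q)$ is non-decreasing in $\alpha\in[0,\infty]$ [12, Theorem 3]. The next statement is [2, Theorem 4].

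**Theorem 3.** Let $P,Q$ be strictly positive probability measures on a finite set, with least masses $P_{\min},Q_{\min}$. Put $\varepsilon=|P-Q|$ and $\varepsilon'=\min\{1,\varepsilon\}$. Then

$$
D_\alpha(P\|Q)\le
\begin{cases}
\ln\bigl(1+\frac{\varepsilon}{2Q_{\min}}\bigr), & \alpha\in(2,\infty],\\[4pt]
\ln\bigl(1+\frac{\varepsilon\varepsilon'}{2Q_{\min}}\bigr), & \alpha\in[1,2],\\[4pt]
\min\{f_1,f_2\}, & \alpha\in(\frac12,1),\\[4pt]
\min\bigl\{-2\ln(1-\frac\varepsilon2),\,f_1,\,f_2\bigr\}, & \alpha\in[0,\frac12],
\end{cases}
$$

where

$$
f_1=\frac{\alpha}{1-\alpha}\Bigl[\ln\Bigl(1+\frac{\varepsilon^2}{2P_{\min}}\Bigr)-\frac{Q_{\min}\varepsilon^2}{2}\Bigr],
\qquad
f_2=\ln\Bigl(1+\frac{\varepsilon\varepsilon'}{2Q_{\min}}\Bigr)-\frac{P_{\min}\varepsilon^2}{2}.
$$

*Proof.* Assume that $P\neq Q$, and keep the notation of Section II. Since $U\le t$, we have $D_\infty(P\|Q)\le\ln(1+t)$. From (7) at $r=0$ and (5),

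$$
D_2(P\|Q)=\ln\bigl(1+J(0)\bigr)\le\ln(1+\lambda t)\le\ln(1+\varepsilon't).
$$

Monotonicity in $\alpha$ now gives the first two cases.

Let $\alpha<1$. Since $\beta_2\ge P_{\min}$, inequality (4) gives $D_\alpha(P\|Q)\le D(P\|Q)\le f_2$. For $\alpha\in(0,1)$, the definition of $D_\alpha$ and monotonicity give

$$
D_\alpha(P\|Q)=\frac{\alpha}{1-\alpha}D_{1-\alpha}(Q\|P)\le\frac{\alpha}{1-\alpha}D(Q\|P)\le f_1.
$$

The last step is (2) with $P$ and $Q$ interchanged, together with $\min_aQ(a)/P(a)\ge Q_{\min}$. At $\alpha=0$, both $D_0$ and $f_1$ vanish.

Finally,

$$
\sum_a\sqrt{P(a)Q(a)}\ge\sum_a\min\{P(a),Q(a)\}=1-\frac\varepsilon2,
$$

so $D_\alpha(P\|Q)\le D_{1/2}(P\|Q)\le-2\ln(1-\frac\varepsilon2)$ for $\alpha\le\frac12$. $\blacksquare$

*Remark 5.* When $\varepsilon>1$, the derivation of $f_2$ uses the strengthening in (4). Inequality (2) alone would leave $\varepsilon^2$ in place of $\varepsilon\varepsilon'$ inside the logarithm.
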